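# How heavy can idiosyncratic tails be? A sharp threshold for estimating a weak factor under unknown orthogonal mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the four-moment condition of Onatski's weak factors asymptotics can be relaxed when any estimator may be used. We study one factor of bounded strength above the principal components threshold, with the ratio of the two dimensions converging to a positive limit other than one. The innovations are i.i.d. with a smooth symmetric power-law density of tail index $\alpha\in(2,4)$. They are mixed across units and over time by unknown orthogonal matrices, aligned with the factor as in Onatski's identification assumption. If the strength is known to within $n^{-\gamma}$, the critical tail index is $\max\{4-2\gamma,\,1+\sqrt5\}$. Below it, the minimax squared correlation with the factor tends to zero, however large the fixed strength is. Above it, the minimax value tends to the accuracy that principal components have under Gaussian noise. For $3<\alpha<1+\sqrt5$, one principal component has that accuracy, but no procedure can find it, even if the strength is known exactly.

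## 1 Introduction

Macroeconomic and financial panels often combine two inconvenient features: the common factors are weak, and the shocks have heavy tails. The first is the subject of Onatski (2012), who finds the probability limits of the principal components (PC) estimator when the factors' strength stays bounded as the panel grows. (We refer to the assumptions and numbering of the working-paper version.) His limits require innovations with four moments. With heavier tails, the leading eigenvalues are governed by the largest innovations (Auffinger, Ben Arous and Péché (2009)). One might regard this as a defect of the PC method that a robust estimator would remove.

We show that, in Onatski's model, no estimator removes it. We also find exactly how much can be gained from prior knowledge of the factor's strength when the idiosyncratic terms are uncorrelated.

With one factor, the model for the $n\times T$ data matrix is

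$$X=LF'+A\varepsilon B,\tag{1}$$

where $\varepsilon$ has i.i.d. entries of unit variance. Onatski's identification assumption sets $A=\mathcal LA_0$ and $B=B_0\mathcal F'$. Here $\mathcal L$ and $\mathcal F$ are orthogonal, with first columns $\mathcal L_1=L/\|L\|$ and $\mathcal F_1=F/\|F\|$, and $A_0,B_0$ are diagonal with first entry one. Let $\theta^2=L'L\cdot F'F/T$ be the strength of the factor, and let $e_i$ and $f_t$ be the coordinate vectors of $\mathbb R^n$ and $\mathbb R^T$. Then

$$X/\sqrt T=\mathcal LA_0\left(\theta e_1f_1'+\varepsilon/\sqrt T\right)B_0\mathcal F'.\tag{2}$$

Thus, in coordinates that the econometrician does not know, the factor is a single innovation of size $\theta\sqrt T$.

Our main theorem takes $A_0$ and $B_0$ to be identity matrices, $n/T\to c\neq1$, and $|\theta^2-d|\le n^{-\gamma}$ for a known $d>\sqrt c$. The innovations have a smooth symmetric power-law density with tail index $\alpha\in(2,4)$, such as Student's $t$. We prove that the minimax squared correlation with the factor tends to zero if $\alpha<\max\{4-2\gamma,1+\sqrt5\}$. If the reverse strict inequality holds, it tends to Onatski's limit $(d^2-c)/(d(d+1))$.

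The constant $1+\sqrt5\approx3.236$ arises as follows. About $N=n^{2-\alpha/2}$ innovations are as large as the factor. The eigenvalues they generate are spaced about $1/N$ apart. The factor's own eigenvalue is displaced from its nominal position by about $h=n^{2/\alpha-1}$, because of the largest innovations in its row and column. The displacement exceeds the spacing when $Nh\to\infty$, that is, when $\alpha^2-2\alpha-4<0$.

This count is not a lower bound, since the other eigenvalues might reveal the displacement. The main step of the proof excludes that possibility. We enlarge a factor-sized innovation and shrink a moderately large one in the same row, keeping the sum of their squares fixed. The whole vector of singular values then moves by a statistically undetectable distance. This lets the factor exchange roles with any fixed number of idiosyncratic shocks.

Several lines of work are related to ours. The light-tailed limits are due to Paul (2007), Onatski (2012), and Benaych-Georges and Nadakuditi (2012). Biroli, Bouchaud and Potters (2007) observed that a large entry acts as a low-rank perturbation. Diaconu (2022) studies the largest eigenvalue of spiked heavy-tailed matrices. Nadakuditi (2013) shows that a non-leading component can be informative when the noise spectrum has gaps. Closest to our question, Bao, Cheong, Lee and Li (2025) remark, on the basis of simulations, that finding a signal among heavy-tail outliers appears impossible. For our model, we determine when it is.

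Positive results under heavy tails use structure that is absent here. Ding, Hopkins and Steurer (2020) reach the Gaussian threshold with two moments, for symmetric matrices whose observed noise entries are independent. Cen, Yan and Cho (2026) obtain rates for strong factors without moment conditions. Limits for all estimators have been proved for Gaussian noise with known $A$ and $B$ (Zhang and Mondelli (2024)), and predicted by the replica method for rotationally invariant noise (Barbier et al. (2023), Chen et al. (2026)). We know of no earlier tail-index threshold for all estimators under unknown two-sided mixing.

Section 2 gives the assumptions and the sharp threshold. Section 3 extends the four-moment lower bound to correlated idiosyncratic terms. Section 4 lists what remains open, and the Technical Appendix contains the proofs.

## 2 Minimax asymptotics

We consider a sequence of models (1) indexed by $n$.

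**Assumption 1:** *i) $c_n=n/T\to c\in(0,\infty)$ with $c\ne1$;*

*ii) $|\theta^2-d|\le n^{-\gamma}$, where $d>\sqrt c$ and $\gamma\in(0,\infty]$ are known.*

The value $\gamma=\infty$ means that the strength is known exactly. Onatski's Assumption 1 imposes no rate on $\theta^2\to d$, so it allows arbitrarily small $\gamma$. His Assumption 1a gives $\theta^2-d=O_p(n^{-1/2})$.

**Assumption 2:** *$A=\mathcal L$ and $B=\mathcal F'$, where $\mathcal L$ and $\mathcal F$ are unknown orthogonal matrices with first columns $L/\|L\|$ and $F/\|F\|$.*

The idiosyncratic terms are then uncorrelated and have unit variance. If the innovations were Gaussian, they would be i.i.d. Gaussian.

**Assumption 3:** *The $\varepsilon_{it}$ are i.i.d. with a known, even, infinitely differentiable density $p$ of unit variance. For some $\alpha\in(2,4)$, some constants $C_j$, and all $j\ge0$,*

$$p(x)\ge C_0^{-1}(1+|x|)^{-1-\alpha},\qquad |p^{(j)}(x)|\le C_j(1+|x|)^{-1-\alpha-j}.\tag{3}$$

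The standardized Student distribution with $\alpha$ degrees of freedom is an example.

Define the minimax accuracy

$$V_n=\sup_{\hat{\mathcal F}}\ \inf_{\theta,\mathcal L,\mathcal F}\ \mathrm E\,(\hat{\mathcal F}'\mathcal F_1)^2 .$$

The supremum is over all measurable functions of $X$ with values in the unit sphere. The infimum is over the parameters allowed by Assumptions 1 and 2. Put

$$Q^2=\frac{d^2-c}{d(d+1)},\qquad P^2=\frac{d^2-c}{d(d+c)},\qquad w_n=\frac{(d+1)(d+c_n)}{d}.$$

**Theorem 1:** *Let Assumptions 1–3 hold, and let $\alpha^*=\max\{4-2\gamma,\,1+\sqrt5\}$.*

*i) If $\alpha<\alpha^*$, then $V_n\to0$.*

*ii) If $\alpha>\alpha^*$, then $V_n\to Q^2$. The limit is attained by the eigenvector of $X'X/T$ whose eigenvalue is nearest to $w_n$.*

*The same statements hold for the estimation of $\mathcal L_1$, with $P^2$ and $XX'/T$ in place of $Q^2$ and $X'X/T$.*

Part i) does not rely on specially chosen mixing matrices. We prove it for the average accuracy when $\mathcal L$ and $\mathcal F$ are uniformly (Haar) distributed.

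The estimator in ii) is not the usual PC estimator, which fails for every $\alpha<4$. To see this, let $\lambda_k$ be the $k$-th largest eigenvalue of $X'X/T$, for $k\le\min(n,T)$. Let $\hat{\mathcal F}_k$ and $\hat{\mathcal L}_k$ be the corresponding unit eigenvectors of $X'X/T$ and $XX'/T$. The largest innovation forces $\lambda_1\overset{p}{\to}\infty$, while $\lambda_1(\hat{\mathcal F}_1'\mathcal F_1)^2\le\|X\mathcal F_1\|^2/T=O_p(1)$.

The next theorem supplies part ii) and helps to interpret part i).

**Theorem 2:** *Let Assumptions 1–3 hold with $\alpha>3$, and let $k_*$ maximize $(\hat{\mathcal F}_k'\mathcal F_1)^2$. Along every admissible sequence of parameters:*

*i) $(\hat{\mathcal F}_{k_*}'\mathcal F_1)^2\overset p\to Q^2$ and $(\hat{\mathcal L}_{k_*}'\mathcal L_1)^2\overset p\to P^2$, while the maxima of these quantities over $k\ne k_*$ tend to zero in probability;*

*ii) $\lambda_{k_*}=w_n+O_p(n^{2/\alpha-1}+n^{-\gamma})$;*

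*iii) for every $\delta>0$, $\min_{k\ne k_*}|\lambda_k-\lambda_{k_*}|\ge n^{\alpha/2-2-\delta}$ with probability tending to one.*

As an illustration, take Student innovations, $c=2$ and $d=25$, so that $Q^2\approx0.96$. With 3.2 degrees of freedom, one principal component has limiting squared correlation 0.96 with the factor. Yet every estimator has limiting average squared correlation zero, even if $\theta$ is known. With 3.3 degrees of freedom and known $\theta$, the nearest-eigenvalue rule attains 0.96. Table 1 gives other cases. These are limits, and we make no claim about how quickly they are approached.

**Table 1:** Limit of the minimax accuracy under Assumptions 1–3.

| $\alpha$ | Spacing $1/N$ | Displacement $h$ | $\lim V_n$ for $\gamma=0.2$ | $\lim V_n$ for $\gamma\ge0.4$ |
|---|---|---|---|---|
| 3.0 | $n^{-0.50}$ | $n^{-0.333}$ | 0 | 0 |
| 3.2 | $n^{-0.40}$ | $n^{-0.375}$ | 0 | 0 |
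| 3.3 | $n^{-0.35}$ | $n^{-0.394}$ | 0 | $Q^2$ |
| 3.5 | $n^{-0.25}$ | $n^{-0.429}$ | 0 | $Q^2$ |
| 3.8 | $n^{-0.10}$ | $n^{-0.474}$ | $Q^2$ | $Q^2$ |

The threshold stops falling at $\gamma=(3-\sqrt5)/2\approx0.382$. Knowing the strength more precisely than this does not lower it.

## 3 Correlated idiosyncratic terms

The bound $4-2\gamma$ has a short proof that also covers correlated idiosyncratic terms.

**Assumption 2a:** *$A=\mathcal LA_0$ and $B=B_0\mathcal F'$, with $\mathcal L,\mathcal F$ as in Assumption 2. The matrices $A_0$ and $B_0$ are known, diagonal and positive definite. They have $n_1$ and $T_1$ diagonal entries equal to one, respectively, including the first.*

**Theorem 3:** *Let Assumptions 1, 2a and 3 hold with $\gamma<\infty$. If $n_1T_1/n^{\gamma+\alpha/2}\to\infty$, then the minimax accuracies for the factor and for the loadings tend to zero.*

For any $\alpha\in(2,4)$, the condition can be met with a small $\gamma$ and with $n_1,T_1=o(n)$. So few entries do not affect the limiting eigenvalue distributions of $AA'$ and $B'B$. Hence, whatever those distributions are, the fourth moment in Onatski's Assumption 2 cannot be replaced by a moment of lower order, for any estimator.

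## 4 Conclusion

When heavy-tailed innovations are mixed by unknown matrices in both dimensions, a large idiosyncratic shock looks like a weak factor. Without a rate for the factor's strength, the exponent four is therefore a limit on all estimators. Under orthogonal mixing, sufficiently precise knowledge of the strength lowers the critical tail index to $1+\sqrt5$ and no further.

Our results leave open the boundary case $\alpha=\alpha^*$, the case $c=1$, and models with several factors. For correlated idiosyncratic terms we have proved only the lower bound of Theorem 3.

## Technical Appendix

Constants $C$ do not depend on $n$, and $n$ is taken large. For an $n\times T$ matrix $M$, let $\sigma(M)$ be the vector of its $r=\min(n,T)$ singular values $\sigma_k$ in decreasing order. Let $u_k,v_k$ be the singular vectors. Put

$$N=n^{2-\alpha/2},\qquad h=n^{2/\alpha-1},\qquad\omega=n^{-1/2}+N/n .$$

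Since $N/n=h^{\alpha/2}$ and $2<\alpha<4$, the ratio $\omega/h$ decays like a power of $n$. Fix $\kappa\in(0,1/2-1/\alpha)$ with $n^{11\kappa}\omega/h\to0$. We will reduce $\kappa$ further when needed. Put

$$N_1=n^{4\kappa}N,\qquad\xi^2=n^{-\kappa}h,\qquad\ell=n^{9\kappa}\omega .$$

### A.1 Three reductions

Let $\Xi$ be an $n\times T$ matrix of independent standard normal variables, independent of everything else. The first lemma is the reverse heat flow argument of Erdős et al. (2010).

**Lemma 1:** *Let $\rho=n^{-\kappa}$. There are even densities $q_n$ of unit variance, satisfying (3) for $j=0,1$ uniformly in $n$, with the following property. If $\tilde\varepsilon$ has i.i.d. entries with density $q_n$, then the laws of $\varepsilon$ and $\sqrt{1-\rho}\,\tilde\varepsilon+\sqrt\rho\,\Xi$ are within $o(1)$ in total variation.*

*Proof.* Fix an integer $K>2/\kappa$, and put $p_s=\sum_{j<K}(-s/2)^jp^{(2j)}/j!$. By (3), $|p_\rho-p|\le C\rho p$. So $p_\rho$ is positive, and it satisfies (3) for $j=0,1$ uniformly. Integration by parts shows that it has mass one and variance $1-\rho$. If $\phi_s$ is the $N(0,s)$ density, then

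$$\partial_s(\phi_s*p_s)=\frac{(-s/2)^{K-1}}{2(K-1)!}\,\phi_s*p^{(2K)} .$$

Hence $\|\phi_\rho*p_\rho-p\|_{L^1}\le C\rho^K=o(1/(nT))$. Rescale $p_\rho$ to unit variance. ∎

From now on, $q$ is either $p$ or $q_n$, and $\sqrt TZ$ is an $n\times T$ matrix with i.i.d. entries of density $q$. The next lemma is the standard second-moment bound for sparse mixtures.

**Lemma 2:** *Let $x$ be independent of $Z$. Suppose that $\sqrt Tx$ takes values in $[0,y]$, where $y\ge1$, and has density at most $1/w$. Add $x$ to one entry of $Z$, chosen uniformly from a given set of $m_0$ positions. This changes the law of $Z$ by at most $C\left(y^{1+\alpha}/(wm_0)\right)^{1/2}$ in total variation.*

*Proof.* Let $\tilde q$ be the convolution of $q$ with the law of $\sqrt Tx$. Then $\tilde q\le1/w$ everywhere, and $\tilde q\le Cq$ outside $[-2y,2y]$. Since $w\le y$, (3) gives $\tilde q/q\le Cy^{1+\alpha}/w$. The likelihood ratio is the average of $m_0$ independent copies of $\tilde q/q$. Its variance is therefore at most $Cy^{1+\alpha}/(wm_0)$. ∎

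The lemma can be applied any fixed number of times, by conditioning on the positions and values of the earlier insertions.

**Lemma 3:** *Let $M$ be a random matrix with a density, let $\mathcal L,\mathcal F$ be Haar distributed, all independent, and let $\tau\ge0$. For every estimator $\hat{\mathcal F}$ based on $\mathcal L(M+\tau\Xi)\mathcal F'$, there are functions $\pi_k\ge0$ on $\mathbb R^r$ with $\sum_k\pi_k\le1$ such that*

$$\mathrm E(\hat{\mathcal F}'\mathcal F_1)^2\le\mathrm E\sum_k\pi_k\big(\sigma(M)+\tau\zeta\big)\,v_k(1)^2+C/n.\tag{4}$$

*Here $v_k$ are the singular vectors of $M$, and $\zeta\sim N(0,I_r)$ is independent of $M$. The same holds for the loadings, with $u_k(1)$ in place of $v_k(1)$.*

*Proof.* Take a full singular value decomposition $M=\mathcal U\Sigma\mathcal V'$. Randomize it by giving each pair $(u_k,v_k)$ an independent sign and by rotating the basis of the null space uniformly.

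The matrices $\tilde{\mathcal L}=\mathcal L\mathcal U$, $\tilde{\mathcal F}=\mathcal F\mathcal V$ and $\tilde\Xi=\mathcal U'\Xi\mathcal V$ are distributed as $\mathcal L,\mathcal F,\Xi$ and are independent of $(M,\mathcal U,\mathcal V)$. The data equal $\tilde{\mathcal L}(\Sigma+\tau\tilde\Xi)\tilde{\mathcal F}'$. Thus the unit vector $w=\tilde{\mathcal F}'\hat{\mathcal F}$ is a function of $\sigma(M)+\tau\zeta$, where $\zeta$ is the diagonal of $\tilde\Xi$, and of independent variables.

We have $\hat{\mathcal F}'\mathcal F_1=w'\mathcal V'f_1$. Averaging its square over the signs removes the cross terms. If $T>n$, the null space contributes at most $1/(T-n)\le C/n$. Take $\pi_k$ to be the conditional expectation of $w_k^2$ given $\sigma(M)+\tau\zeta$. ∎

**Proof of Theorem 3.** Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[\sqrt d,\sqrt{d+n^{-\gamma}}]$. Give the parameters the prior under which $\theta=\theta_1$ and $\mathcal L,\mathcal F$ are Haar. Apply Lemma 3 with $\tau=0$, $q=p$ and $M=A_0(Z+\theta_1e_1f_1')B_0$.

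Insert $\theta_2,\dots,\theta_m$ into $Z$ one at a time, each in an unused row and an unused column of unit scale. Both $n_1$ and $T_1$ diverge, because $\gamma+\alpha/2>1$. So Lemma 2 applies with $y\asymp n^{1/2}$, $w\asymp n^{1/2-\gamma}$ and $m_0\asymp n_1T_1$. The right side of (4) changes by $o(1)$.

Relabel the rows and columns so that $\theta_j$ is in position $(j,j)$. The $m$ added entries are now exchangeable. We may therefore replace $v_k(1)^2$ in (4) by $m^{-1}\sum_{j\le m}v_k(j)^2\le1/m$. Since $m$ is arbitrary, the result follows. The proof for the loadings is the same. ∎

### A.2 Resolvent estimates

We use two published results. In both, the matrix is $n'\times T'$ with $n'\asymp n$ and $n'/T'\to c'\in(0,1)$.

**(R1)** (Hwang, Lee and Schnelli (2019), Theorem 2.9 and Proposition 2.13, the latter taken from Ding and Yang (2018).) Let $Y$ have i.i.d. centered entries of variance $1/T'$, bounded by $Cn^{-\kappa}$. Then $\|Y\|\overset p\to1+\sqrt{c'}$. Further, fix $\delta,K>0$, and consider $w$ with

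$$\tfrac12(1-\sqrt{c'})^2\le\operatorname{Re}w\le(1+\sqrt{c'})^2+1,\qquad0<\operatorname{Im}w<3.$$

Uniformly in such $w$, with probability at least $1-n^{-K}$, the Stieltjes transform at $w$ of the eigenvalue distribution of $Y'Y$ is within $n^\delta\left(n^{-\kappa}+(n\operatorname{Im}w)^{-1}\right)$ of the Marchenko–Pastur transform.

**(R2)** (Tikhomirov (2015).) If the entries are i.i.d. with a fixed law of mean zero and variance one, the smallest singular value divided by $\sqrt{T'}$ converges to $1-\sqrt{c'}$.

As in Bao, Lee and Xu (2023), we separate the large entries and exploit their small rank. Write $Z=W+S$, where $W_{it}=Z_{it}1\{|Z_{it}|\le n^{-\kappa}\}$. Let $\nu$ be the number of non-zero entries of $S$. By (3),

$$\mathrm E\nu\le CN_1,\qquad T\,\mathrm EW_{it}^2=1-O(h),\qquad\mathrm EW_{it}^4\le CN/n^2.$$

For an $n\times T$ matrix $M$, put $\mathbf M=\begin{pmatrix}0&M\\M'&0\end{pmatrix}$. Its coordinates are indexed by rows $i$ and columns $\bar t$. The vector $\psi_k=(u_k',v_k')'$ is an eigenvector with eigenvalue $\sigma_k$. Put $G(z)=(z-\mathbf W)^{-1}$ and $R(z)=(z-\mathbf Z)^{-1}$.

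The Marchenko–Pastur approximations $g_1,g_2$ to $G_{ii},G_{\bar t\bar t}$ solve $g_1(z-g_2)=1$ and $g_2(z-c_ng_1)=1$, and behave like $1/z$ at infinity. We write $g_a$ for $g_1$ or $g_2$ according to the type of the index $a$. The product $\varphi=g_1g_2$ satisfies

$$zg_1=1+\varphi,\qquad zg_2=1+c_n\varphi,\qquad z^2\varphi=(1+\varphi)(1+c_n\varphi),\qquad|\varphi|\le c_n^{-1/2}.\tag{5}$$

Let $z_*^2=(d+1)(d+c)/d$. Fix constants

$$0<\beta_0<|1-\sqrt c|,\qquad1+\sqrt c<\beta_1<\beta_2<\beta<z_* .$$

Choose $\beta_0,\beta$ close enough to the edges, and $\eta_0$ small enough, that (R1) applies at $w=z^2$ throughout

$$\mathcal D=\{z=\lambda+\mathrm i\eta:\ \beta_0\le\lambda\le\beta,\ N_1/n\le\eta\le\eta_0\}.$$

Here $W$ is rescaled to the variance required in (R1), and transposed if $c>1$. The event $\Omega=\{\|W\|\le\beta_1\}$ has probability tending to one.

Fix $m\ge1$. Let $\mathcal I$ consist of the first $m$ row indices and the first $2m$ column indices. A subscript $\mathcal I$ denotes the principal submatrix. We study

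$$H=Z+\Theta,\qquad\Theta=\sum_{j=1}^me_j(\theta_jf_j+x_jf_{m+j})'.$$

Here $\Theta$ ranges over a class $\mathcal T$ in which $|\theta_j-\sqrt d|+|x_j|\to0$ uniformly. The resolvent $R^H$ of $\mathbf H$ satisfies

$$R^H_{\mathcal I}=(R_{\mathcal I}^{-1}-\boldsymbol\Theta_{\mathcal I})^{-1}.\tag{6}$$

Write $R^H_{aa}(z)=\int(z-\lambda)^{-1}\mu_a(d\lambda)$. The probability measure $\mu_a$ puts mass $\psi_k(a)^2/2$ at $\sigma_k(H)$.

With probability tending to one,

$$\sigma_r(H)\ge\beta_0\quad\text{for all }\Theta\in\mathcal T.\tag{7}$$

Indeed, delete the first $2m$ columns if $c<1$, or the first $m$ rows if $c>1$. This removes $\Theta$ and cannot increase $\sigma_r$. For $q=p$, (R2) now gives (7). For $q=q_n$, combine (R2) with Lemma 1 and $\|\sqrt{\rho/T}\,\Xi\|\overset p\to0$.

Finally, for any matrix $\mathcal E$, the singular value decomposition gives $2|\mathcal E_{aa'}|\le\big((\mathcal E\mathcal E^*)^{1/2}\big)_{aa}+\big((\mathcal E^*\mathcal E)^{1/2}\big)_{a'a'}$. Suppose that the law of $\mathcal E$ is invariant under permutations of the row indices and of the column indices. With $\|\cdot\|_1$ the trace norm, we get

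$$\mathrm E\|\mathcal E_{\mathcal I}\|\le Cn^{-1}\mathrm E\|\mathcal E\|_1.\tag{8}$$

The matrix $R-G$ has rank at most $2\nu$ and norm at most $2/\eta$. Hence

$$\mathrm E\|R_{\mathcal I}(\lambda+\mathrm i\eta)-G_{\mathcal I}(\lambda+\mathrm i\eta)\|\le CN_1/(n\eta).\tag{9}$$

**Lemma 4:** *Let $\Pi$ be the coordinate projection on the rows and columns in which $S$ has a non-zero entry. For distinct $a,a'\in\mathcal I$, uniformly in $|z|\ge\beta$,*

$$G_{aa}-g_a=O_p(h),\qquad G_{aa'}=O_p(n^{-1/2}),\qquad|z|\,\|\Pi G_{\cdot a}\|=O_p\big((N_1/n)^{1/2}\big).$$

*Proof.* We work on $\Omega$. Suppose that $f$ is analytic on $|z|>\beta_1$ and vanishes at infinity. By Cauchy's formula, $\sup_{|z|\ge\beta}|z|\,\|f(z)\|$ is at most $C$ times the integral of $\|f\|$ over the circle $|z|=\beta_2$. So it suffices to bound expectations on that circle, where $\|G\|\le C$.

We have $\sum_{a'}|G_{aa'}|^2\le C$ and $\sum_a\|\Pi G_{\cdot a}\|^2\le C\nu$. Exchangeability gives the last two claims.

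For the first claim, let $\bar g_1,\bar g_2$ be the averages of the $G_{ii}$ and of the $G_{\bar t\bar t}$. Put

$$\epsilon_i=G_{ii}(z-\bar g_2)-1,\qquad\epsilon_{\bar t}=G_{\bar t\bar t}(z-c_n\bar g_1)-1.$$

Let $w$ be the $i$-th column of $\mathbf W$, and let $G^{(i)}$ be the resolvent with index $i$ removed. Schur's formula gives $\epsilon_i=G_{ii}(w'G^{(i)}w-\bar g_2)$. Condition on the minor, whose norm is at most $\beta_1$ on $\Omega$.

The off-diagonal part of the quadratic form has second moment $O(1/n)$. In the diagonal part, split each entry of $\sqrt Tw$ at $n^{1/\alpha}$ and use

$$\int_{|x|>n^{1/\alpha}}x^2q\le Ch,\qquad T^{-1}\int_{|x|\le n^{1/\alpha}}x^4q\le Ch^2 .$$

The form is thus within $O(h)$ of $T^{-1}\sum_tG^{(i)}_{\bar t\bar t}$ in $L^1$. That average differs from $\bar g_2$ by $O(1/n)$, since $G-G^{(i)}$ has rank one. Columns are treated in the same way. So $\mathrm E\,1_\Omega\sup_{|z|\ge\beta}|\epsilon_a|\le Ch$ for every index $a$.

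Averaging over $a$ shows that $\bar g_1$, $\bar g_2$ and $\bar\varphi=\bar g_1\bar g_2$ satisfy the three equations in (5) up to $O_p(h)$, uniformly in $|z|\ge\beta$. The two roots of the quadratic equation are uniformly separated there. Since $\bar\varphi$ is continuous and vanishes at infinity, $\bar\varphi-\varphi=O_p(h)$. Hence $\bar g_1-g_1$ and $\bar g_2-g_2$ are $O_p(h)$. Finally, $G_{ii}-g_1=g_1\left[\epsilon_i+G_{ii}(\bar g_2-g_2)\right]$, and similarly for columns. ∎

The next lemma adapts the argument of Wegner (1981).

**Lemma 5:** *i) On $\Omega$, for every interval $J\subset[\beta,\infty)$,*

$$\mathrm E\left[\#\{k:\sigma_k(Z)\in J\}\mid W\right]\le C\nu|J|.$$

*The same holds for $Z$ with its first row deleted.*

*ii) For $z=\lambda+\mathrm i\eta$ with $(\beta+z_*)/2\le\lambda\le2z_*$ and $1/n\le\eta\le1$,*

$$\mathrm E\,1_\Omega\|R_{\mathcal I}(z)-G_{\mathcal I}(z)\|\le CN_1\log n/n .$$

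*Proof.* i) Almost surely, $W$ determines the support of $S$. Given $W$, the non-zero entries of $S$ are independent, with density $\bar q(s)$ proportional to $q(\sqrt Ts)1\{|s|>n^{-\kappa}\}$. By (3), the function $s\bar q(s)$ vanishes at infinity and has total variation at most $C$.

Take a smooth non-decreasing $\chi$ that vanishes on $(-\infty,\beta_2]$, with $\chi'\ge1$ on $J$ and $\chi\le2|J|$. Put $\Phi=\sum_k\chi(\sigma_k(Z))$. Since $u_k'Sv_k\ge\sigma_k-\beta_1$,

$$\sum_{i,t}S_{it}\frac{\partial\Phi}{\partial Z_{it}}=\sum_k\chi'(\sigma_k)\,u_k'Sv_k\ge(\beta-\beta_1)\,\#\{k:\sigma_k\in J\}.$$

By interlacing, changing one entry changes $\Phi$ by at most $2|J|$. Integration by parts against $s\bar q(s)$ therefore bounds the conditional expectation of each of the $\nu$ terms on the left by $C|J|$. Deleting a row does not affect the argument.

ii) Let $\Pi_+$ be the spectral projection of $\mathbf Z$ on $[\beta,\infty)$. Its rank is at most $\nu$ on $\Omega$. The matrix $R(I-\Pi_+)-G$ has bounded norm and rank at most $3\nu$. By i), the conditional expectation of $\|R\Pi_+\|_1=\sum_{\sigma_k\ge\beta}|z-\sigma_k|^{-1}$ is at most $C\nu\log n$. Apply (8) to $1_\Omega(R-G)$. ∎

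**Lemma 6:** *For $a\in\mathcal I$,*

$$\sup_{\Theta\in\mathcal T}\ \sum_{k:\,\sigma_k(H)\le\beta}\psi_k(a)^4=O_p(N_1\log n/n).$$

*Proof.* Let $\Gamma=\operatorname{diag}(g_a)_{a\in\mathcal I}$. On $\mathcal D$, both $\Gamma$ and $\Gamma^{-1}$ are bounded. By (5) and $\beta<z_*$, the quantity $|1-d\varphi|$ is bounded away from zero there.

At $\theta_j=\sqrt d$ and $x_j=0$, the matrix $\Gamma^{-1}-\boldsymbol\Theta_{\mathcal I}$ splits into scalars $1/g_2$ and $2\times2$ blocks with determinant $(1-d\varphi)/\varphi$. Its inverse is thus bounded. By (6), there is a constant $\delta>0$ such that $\|R_{\mathcal I}-\Gamma\|\le\delta$ implies $\|R^H_{\mathcal I}\|\le C$ for all $\Theta\in\mathcal T$. Call $z\in\mathcal D$ *bad* if $\|R_{\mathcal I}(z)-\Gamma(z)\|>\delta$. We claim that

$$\Pr(\lambda+\mathrm i\eta\text{ is bad})\le CN_1/(n\eta).\tag{10}$$

Schur's formula gives $G_{\mathcal I}^{-1}=z-\mathbf W_{\mathcal I}-Y'G^{(\mathcal I)}Y$. Here $\|\mathbf W_{\mathcal I}\|\le Cn^{-\kappa}$, and the off-diagonal block $Y$ is independent of the minor. Apply (R1) to the minor. Outside an event of probability $n^{-10}$, the conditional mean of $Y'G^{(\mathcal I)}Y$ is $z-\Gamma^{-1}+o(1)$, and

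$$\|G^{(\mathcal I)}\|_F^2=|\operatorname{Im}\operatorname{tr}G^{(\mathcal I)}|/\eta\le Cn/\eta.$$

Each entry then has conditional variance at most $CNn^{-2}\|G^{(\mathcal I)}\|_F^2\le CN/(n\eta)$. Chebyshev's inequality and (9) give (10).

Divide $[\beta_0,\beta]$ into a fixed number of equal intervals of length at most $\eta_0$. Call an interval with midpoint $\lambda$ and length $\eta$ bad if $\lambda+\mathrm i\eta$ is bad. An interval $J$ that is not bad satisfies $\mu_a(J)\le2\eta|R^H_{aa}(\lambda+\mathrm i\eta)|\le C|J|$.

Bisect repeatedly, stopping when an interval is bad or shorter than $2N_1/n$. Each terminal interval is either an initial interval or half of one that is not bad. So it satisfies $\mu_a(J)\le C|J|$ for all $\Theta\in\mathcal T$. On the event (7), the sum in the lemma is therefore at most $C\sum|J|^2$ over the terminal intervals.

The shortest intervals contribute at most $CN_1/n$. By (10), the bad intervals of length $\eta$ contribute, in expectation, at most

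$$C\eta^{-1}\cdot\frac{N_1}{n\eta}\cdot\eta^2=\frac{CN_1}{n}.$$

There are $O(\log n)$ lengths. ∎

### A.3 Exchanging a shock with the factor

Let $\theta\to\sqrt d$ be non-random. Let $y_1,\dots,y_m$ be uniform on $[\xi^2,2\xi^2]$, independent of each other and of $Z$.

**Lemma 7:** *Let $\Delta=o(\xi^2)$, and let $\theta_j\in[\theta,\theta+\Delta]$ be independent of $(Z,y_1,\dots,y_m)$. Let $H$ have parameters $\theta_j$ and $x_j=(y_j+\theta^2-\theta_j^2)^{1/2}$. Let $\tilde H$ have parameters $\theta$ and $y_j^{1/2}$ in every row $j\le m$. Then*

$$\|\sigma(H)-\sigma(\tilde H)\|^2=O_p\left(\frac{\Delta^2}{\xi^2}\cdot\frac{N_1\log n}{n}\right).$$

*Proof.* Move from $\tilde H$ to $H$ in unit time, changing each $\theta_j$ linearly and keeping $\theta_j^2+x_j^2$ constant. Along the path, $x_j\in[\xi/2,2\xi]$ and $|\dot\theta_j|\le\Delta$. The singular values are Lipschitz in time. Since $Z$ has a density, almost surely they are simple at almost all times. At those times,

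$$\dot\sigma_k=u_k'\dot\Theta v_k=\sum_{j=1}^m\frac{\dot\theta_j}{x_j}\,u_k(j)\big[x_jv_k(j)-\theta_jv_k(m+j)\big].$$

So it suffices to show that, uniformly along the path,

$$\sum_ku_k(j)^2\big[x_jv_k(j)-\theta_jv_k(m+j)\big]^2=O_p(N_1\log n/n).\tag{11}$$

For the terms with $\sigma_k\le\beta$, this follows from Lemma 6 and the inequality $2u^2v^2\le u^4+v^4$.

For $\sigma_k>\beta$, the eigenvector equation reads $\psi_k=G(\sigma_k)(\boldsymbol\Theta+\mathbf S)\psi_k$. The vector $\mathbf S\psi_k=(\sigma_k-\mathbf W-\boldsymbol\Theta)\psi_k$ lies in the range of $\Pi$ and has norm at most $C\sigma_k$ on $\Omega$. By Lemma 4, uniformly in such $k$ and along the path,

$$v_k(j)=G_{\bar j\bar j}(\sigma_k)\,\theta_ju_k(j)+O_p\big((N_1/n)^{1/2}\big),$$

$$v_k(m+j)=G_{\overline{m+j},\overline{m+j}}(\sigma_k)\,x_ju_k(j)+O_p\big((N_1/n)^{1/2}\big).$$

The two diagonal entries of $G$ differ by $O_p(h)$. So the leading terms cancel, and the bracket in (11) is $O_p\big(\xi h+(N_1/n)^{1/2}\big)$. Since $\xi^2h^2\le h^{\alpha/2}=N/n$ and $\sum_ku_k(j)^2\le1$, (11) follows. ∎

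Define

$$D_j(z)=\frac1{G_{jj}(z)}-\theta^2G_{\bar j\bar j}(z)-y_jG_{\overline{m+j},\overline{m+j}}(z),\qquad z(\theta)^2=\frac{(\theta^2+1)(\theta^2+c_n)}{\theta^2}.$$

**Lemma 8:** *i) With probability tending to one, $D_j$ has a unique zero $z_j$ in $[\beta,\infty)$. Moreover, $z_j=z(\theta)+O_p(h)$, and $|z_j-z_{j'}|/\ell\overset p\to\infty$ for $j\ne j'$.*

*ii) Fix $j$. Let $\Theta\in\mathcal T$ have $\theta_j=\theta$ and $x_j^2=y_j$, and put $K_j=\{k:|\sigma_k(H)-z_j|\le\ell\}$. Then*

$$\sum_{k\in K_j}v_k(j)^2\overset p\to Q^2,\qquad\max_{k\notin K_j}v_k(j)^2\overset p\to0.$$

*The same holds for $u_k(j)$, with $P^2$ in place of $Q^2$.*

*Proof.* i) On $\Omega$ we have $D_j'\ge1$ on $[\beta,\infty)$. Indeed, $(1/G_{jj})'=(G^2)_{jj}/G_{jj}^2\ge1$, and the other two diagonal entries decrease. By Lemma 4, $D_j=D+O_p(h)$ on a complex neighborhood of $z_*$, where $D=(1-\theta^2\varphi)/g_1$. By (5), $D$ vanishes at $z(\theta)$. This proves the claims about existence and location.

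Let $\Omega'\subset\Omega$ be the event that $|G_{aa}-g_a|\le hn^\kappa$ for all $a\in\mathcal I$ and $|z|\ge\beta$. It depends only on $W$, and its probability tends to one. On $\Omega'$, each $z_j$ lies in a non-random interval $J_0$ of length $Chn^\kappa$, and

$$\partial z_j/\partial y_j=G_{\overline{m+j},\overline{m+j}}(z_j)/D_j'(z_j)\ge1/C.$$

Given $Z$, the $z_j$ are thus independent with densities at most $C/\xi^2$. They are separated as claimed because $\ell/\xi^2\to0$.

ii) Let $\eta=n^{8\kappa}\omega$ and $z=z_j+\mathrm i\eta$. The density bound and Lemma 5 ii) give

$$\mathrm E\,1_{\Omega'}\|R_{\mathcal I}(z)-G_{\mathcal I}(z)\|\le C\,\frac{|J_0|}{\xi^2}\cdot\frac{N_1\log n}n\le Cn^{6\kappa}\omega\log n=o(\eta).$$

Put $\Lambda=\operatorname{diag}(G_{aa}(z))_{a\in\mathcal I}$. By Lemma 4, $R_{\mathcal I}^{-1}=\Lambda^{-1}+o_p(\eta)$. By Schur's formula, both $R_{\mathcal I}^{-1}$ and $\Lambda^{-1}$ have imaginary part at least $\eta I$. After subtracting $\boldsymbol\Theta_{\mathcal I}$, both therefore have inverses of norm at most $1/\eta$. So (6) yields

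$$\eta\,\big\|R^H_{\mathcal I}(z)-(\Lambda^{-1}-\boldsymbol\Theta_{\mathcal I})^{-1}\big\|\overset p\to0.$$

The second matrix splits into $3\times3$ blocks. Its $(j,j)$ entry is $1/D_j(z)$, and its $(\bar j,\bar j)$ entry is $G_{\bar j\bar j}+\theta^2G_{\bar j\bar j}^2/D_j(z)$. From (5) and its derivative at $\varphi=1/d$,

$$D'(z_*)\to\frac{2d(d+c)}{d^2-c}=\frac2{P^2},\qquad d\,g_2(z_*)^2\to\frac{d+c}{d+1}=\frac{Q^2}{P^2}.$$

Since $D_j(z)=\mathrm i\eta\,(D'(z_*)+o_p(1))$, we obtain $\mathrm i\eta R^H_{\bar j\bar j}(z)\overset p\to Q^2/2$. Taking real parts,

$$\int\frac{\eta^2}{(\lambda-z_j)^2+\eta^2}\,\mu_{\bar j}(d\lambda)\overset p\to\frac{Q^2}2 .$$

As $\eta/\ell\to0$, it follows that $\sum_{k\in K_j}v_k(j)^2\ge Q^2-o_p(1)$.

On the other hand, take a fixed non-real $z$ with $|z|\ge\beta$. By (6), (9) and Lemma 4, $R^H_{\bar j\bar j}(z)$ converges in probability to $g_2/(1-d\varphi)$, evaluated with $c$ in place of $c_n$. Hence $\mu_{\bar j}$ converges weakly in probability to the probability measure with this transform. The transform is bounded near every positive point except $z_*$, where its residue is $Q^2/2$. So the only positive atom of the limit is at $z_*$, and it has mass $Q^2/2$.

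This gives the matching upper bound for the sum over $K_j$. It also shows that the remaining atoms in $[\beta_0,\infty)$ tend to zero uniformly. By (7), these are all the remaining positive atoms. The argument for $u_k(j)$ uses $R^H_{jj}$ and is the same. ∎

### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Take $q=p$ and $m=1$. By (2), the theorem concerns only the array $(\sigma_k,u_k(1)^2,v_k(1)^2)_{k\le r}$ of the matrix $Z+\theta e_1f_1'$.

Insert $y_1^{1/2}$ at a random position $(1,t)$ with $t>1$, and relabel that column as the second. Lemma 2 applies with $y\asymp w\asymp\xi\sqrt n$ and $m_0=T-1$. The law of the array changes by $o(1)$, because

$$(\xi\sqrt n)^\alpha/n=n^{-\alpha\kappa/2}\to0.\tag{12}$$

We may therefore work with the matrix $H$ of Lemma 8.

Let $r_n=n^{-5\kappa}/N$. Since $\alpha>3$, the product $\omega N$ decays like a power of $n$. So $\ell=o(r_n)$ for small $\kappa$.

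Apply Lemma 5 i), given $W$ and $y_1$, to $J=[z_1-2r_n,z_1+2r_n]$. Since $N_1r_n\to0$, with probability tending to one the matrix $Z$ without its first row has no singular value in $J$. That matrix is also $H$ without its first row. By interlacing, $H$ has at most one singular value in $J$.

By Lemma 8, $K_1$ is non-empty with probability tending to one. So $K_1=\{k_*\}$, which proves i). Also $\sigma_{k_*}=z(\theta)+O_p(h)$ and $z(\theta)^2=w_n+O(n^{-\gamma})$, which proves ii). All other singular values are at least $r_n$ away from $\sigma_{k_*}$. Taking $5\kappa<\delta$ proves iii). ∎

**Proof of Theorem 1 ii).** The condition $\alpha>\alpha^*$ is equivalent to $2-\alpha/2<\min\{\gamma,1-2/\alpha\}$. By Theorem 2 ii) and iii), $\lambda_{k_*}$ is the eigenvalue nearest to $w_n$ with probability tending to one. This holds along every sequence of parameters, so $\liminf V_n\ge Q^2$.

Conversely, Lemma 3 with $\tau=0$ and $\theta^2=d$ gives $V_n\le\mathrm E\max_kv_k(1)^2+o(1)$. By Theorem 2 i), the right side tends to $Q^2$. The proof for the loadings is the same. ∎

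**Proof of Theorem 1 i).** If $\alpha<4-2\gamma$, apply Theorem 3 with $n_1=n$ and $T_1=T$. It remains to treat $\alpha<1+\sqrt5$, for which we take the strength to be exactly $d$.

In this case $Nh$ is a positive power of $n$. Choose $\kappa$ so that $Nh\ge n^{9\kappa}$, and put $\Delta=n^\kappa/N$. Then $\Delta/\xi^2=n^{2\kappa}/(Nh)\to0$.

*Step 1: reduction.* Let $\mathcal L,\mathcal F$ be Haar, and take any sequence of estimators. By Lemma 1, at a cost of $o(1)$ we may assume that the data, divided by $\sqrt{(1-\rho)T}$, are

$$\mathcal L(Z+\theta e_1f_1'+\tau\Xi)\mathcal F',\qquad q=q_n,\quad\theta^2=\frac d{1-\rho},\quad\tau^2=\frac\rho{(1-\rho)T}.$$

The average accuracy is then bounded by (4) with $M=Z+\theta e_1f_1'$.

*Step 2: insertion.* Fix $m$. Let $\vartheta_1,\dots,\vartheta_m$ be uniform on $[\theta,\theta+\Delta]$, independent of each other and of everything else. For $J\le m$, let $H^{(J)}$ be the matrix $H$ of Lemma 7 with $\theta_J=\theta$ and $\theta_j=\vartheta_j$ for $j\ne J$. Denote its right singular vectors by $v_k^{(J)}$. All the $H^{(J)}$ share the same $Z$ and $y_j$, and hence the same $\tilde H$ and $z_j$.

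Starting from $M$, insert $\vartheta_2,\dots,\vartheta_m$ at random positions in unused rows and columns. Lemma 2 applies with $y\asymp\sqrt n$, $w\asymp\Delta\sqrt n$ and $m_0\asymp n^2$. The total variation cost is $O\big((N\Delta)^{-1/2}\big)=o(1)$.

Next, in each of the $m$ rows now used, insert the corresponding $x_j$ in a random unused column. Given $\theta_j$, the variable $x_j$ lies in $[\xi/2,2\xi]$ and has density at most $C/\xi$. By Lemma 2 and (12), this also costs $o(1)$.

After relabeling rows and columns other than the first, the resulting matrix is distributed as $H^{(1)}$. The construction is symmetric in $J$. So the average accuracy is at most

$$\frac1m\sum_{J=1}^m\mathrm E\sum_k\pi_k\big(\sigma(H^{(J)})+\tau\zeta\big)\,v_k^{(J)}(J)^2+o(1).\tag{13}$$

*Step 3: the spectrum does not reveal $J$.* By Lemma 7,

$$\frac{\|\sigma(H^{(J)})-\sigma(\tilde H)\|^2}{\tau^2}=O_p\left(\frac{n^{8\kappa}\log n}{Nh}\right)=o_p(1).\tag{14}$$

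Given the matrices, the Gaussian vectors $\sigma(H^{(J)})+\tau\zeta$ and $\sigma(\tilde H)+\tau\zeta$ are therefore within $o_p(1)$ in total variation. The inner sum in (13) lies in $[0,1]$, so we may replace the first vector by the second. The weights $\pi_k$ then no longer depend on $J$, and (13) is at most

$$\frac1m\,\mathrm E\max_k\sum_{J=1}^mv_k^{(J)}(J)^2+o(1).\tag{15}$$

*Step 4: different $J$ require different components.* Let $K_J$ be the set of Lemma 8 for the matrix $H^{(J)}$ and the row $J$. Suppose that $k\in K_J\cap K_{J'}$ with $J\ne J'$. Then (14) and $\tau\le\ell$ give $|z_J-z_{J'}|\le(2+o_p(1))\ell$. By Lemma 8 i), the sets $K_J$ are thus disjoint with probability tending to one.

By Lemma 8 ii), the maximum in (15) is at most $1+o_p(1)$. It is also at most $m$. Hence $\limsup V_n\le1/m$ for every $m$. Replacing $v_k$ by $u_k$ in (4), (13) and (15) proves the statement for the loadings. ∎
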